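# Single-Run Optimization Without Uniform Stability: A Sharp Load Threshold for a Convex One-Parameter Queue

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Perturbation analysis can optimize a queue in a single run, with a fixed number of customers per iteration, when the queue is stable at every feasible parameter value. We determine how far this stability requirement can be relaxed for a class of convex problems. The system is a GI/G/1 queue with one parameter in a compact interval. Service times are convex in the parameter, their derivative has positive variance, and their mean is strongly convex with an interior minimum at which the queue is stable. All moments are finite, and interarrival times can be arbitrarily short.

For step sizes $\gamma n^{-\kappa}$ with $0<\kappa<1$, the outcome is decided by an explicit averaged load $\bar\rho$. If $\bar\rho<1$, the algorithm converges almost surely. If $\bar\rho>1$, then with positive probability the queue explodes and the parameter oscillates forever, even when the run starts empty and at the optimum. We find the limiting distribution of the oscillation, which is a semicircle law in the simplest case. With step sizes $\gamma/n$, convergence is almost sure for every $\bar\rho$. However, if $\bar\rho>1$ and $\gamma$ is large, the mean square error cannot decay with an exponent larger than a constant times $1/\gamma$.

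**Keywords:** simulation, stochastic approximation, perturbation analysis, stability, averaging.

## 1. Introduction

L'Ecuyer, Giroux and Glynn [10] optimized the mean service time of an M/M/1 queue by stochastic approximation, with a fixed number of departures per iteration. They proved that infinitesimal perturbation analysis (PA) then converges to the optimum in probability (their Lemma 2), whereas finite differences can converge elsewhere (their Lemma 1). They traced the difference to one feature of PA: its perturbation accumulator is carried over from one iteration to the next.

Their proof requires stability at every feasible parameter value. So do the later extensions to almost sure convergence, general service times and convergence rates [3, 4, 5, 11, 12]. The requirement is inconvenient, since the stability region of a simulated system is often unknown. It also looks unnecessary. In an overloaded queue, the PA estimate is large and points toward a smaller load, so one expects the algorithm to stabilize a convex problem by itself. Chen, Liu and Hong [4] report encouraging experiments of this kind for an algorithm with growing batches.

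In this paper, we show that this expectation is false, and we locate the load at which it fails. The cause is the accumulator. During a long busy period, the parameter and the accumulator behave like the position and momentum of an oscillator, to which the simulation noise supplies energy. If the load averaged over the oscillation exceeds one, the busy period may never end, and then the accumulator is never cleared. We compute this averaged load exactly. We also show that the step sizes $\gamma/n$ escape the failure, though at a polynomial rate that can be arbitrarily slow. This contrasts with the $O(1/n)$ mean square error obtained for large $\gamma$ under uniform stability by Li, Liang, Chen and Zhang [12].

Some related effects are known. Che, Dong and Tong [3] mention informally that delayed feedback could cause oscillations. Comte et al. [6] prove local convergence of a policy gradient method in the presence of unstable policies, and Ayesta et al. [2] prove that Q-learning can be unstable on infinite state spaces. We know of no earlier threshold or limit law for single-run PA. As for methods, the recursion inside a busy period is a frictionless relative of the stochastic heavy ball [8]. Averaging over energy levels is a classical idea [7, chap. 8], as is the use of occupation measures to justify it [9]. We prove the version that we need directly.

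Section 2 gives the model and the theorem. Section 3 analyzes a long busy period. Section 4 contains two examples and the proofs concerning endless busy periods. The appendix proves convergence when all busy periods end.

## 2. The single-run scheme

### 2.1. The model and the algorithm

Consider a first-in first-out single-server queue with parameter $\theta\in\Theta=[a,b]$. Customer $i$ has service time $s(\theta,\xi_i)$, and $A_i$ is the time between arrivals $i$ and $i+1$. Write $s'=\partial s/\partial\theta$, and put
$$m(\theta)=E\,s(\theta,\xi_1),\qquad \sigma^2(\theta)=\operatorname{Var}s'(\theta,\xi_1),\qquad m_0=\min_\Theta m=m(\theta^\circ).$$
The objective is $\alpha=w+C$, where $w(\theta)$ is the steady-state mean system time and $C$ is a known cost. We assume the following throughout.

**Q1.** The sequences $\{A_i\}$ and $\{\xi_i\}$ are i.i.d. and independent of each other. The variable $A_1$ has mean $1/\lambda$ and all moments, and $P(A_1<t)>0$ for every $t>0$.

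**Q2.** The function $s(\cdot,\xi)$ is nonnegative, convex and $C^1$. Also $s+|s'|\le G(\xi)$, where $G(\xi_1)$ has all moments.

**Q3.** The function $m$ is $C^2$, with $m''>0$ and $\sigma^2>0$ on $\Theta$. Also $m'(a)<0<m'(b)$ and $\lambda m_0<1$.

**Q4.** The cost $C$ is convex and $C^2$.

Let $w_r(\theta)$ be the mean system time of customer $r$ when $\theta$ is fixed and the queue starts empty. Then $w_r\uparrow w$, and $w(\theta)<\infty$ exactly when $\lambda m(\theta)<1$ [1, chap. X]. By Lindley's recursion, $w_r-m$ is convex and continuous. Hence $\alpha$ is lower semicontinuous, and strictly convex where it is finite. It has a unique minimizer $\theta^*$, and $\lambda m(\theta^*)<1$.

Fix a batch size $J\ge1$, a starting point $\theta_1\in\Theta$ and an initial workload $x\ge0$. Iteration $n$ consists of customers $(n-1)J+1,\dots,nJ$. For these customers put $\vartheta_i=\theta_n$, $S_i=s(\vartheta_i,\xi_i)$ and $g_i=s'(\vartheta_i,\xi_i)$. The system times and the accumulator start from $X_1=x+S_1$, $D_0=0$ and $D_1=g_1$, and evolve by
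$$X_{i+1}=(X_i-A_i)^++S_{i+1},\qquad D_{i+1}=D_i\,\mathbf 1\{X_i>A_i\}+g_{i+1}.\tag{1}$$
Customer $i+1$ *opens a busy period* if $X_i\le A_i$. With $\pi_\Theta$ the projection on $\Theta$, the algorithm is
$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n),\qquad Y_n=C'(\theta_n)+\frac1J\sum_{i=(n-1)J+1}^{nJ}D_i,\tag{2}$$
where $\gamma_n=\gamma n^{-\kappa}$, $\gamma>0$ and $0<\kappa\le1$. For a fixed scale parameter $\theta$, the accumulator $D_i$ is the elapsed busy time divided by $\theta$, which is the estimator of [10].

### 2.2. When the algorithm converges

Define
$$H(\theta,p)=m(\theta)+p^2/2,\qquad h=\min\{m(a),m(b)\},\qquad q=2C''-(J-1)m''.$$
For a continuous function $u$ on $\Theta$, for $m_0\le e\le h$ and for $t\ge0$, let
$$I_u(e)=\iint_{H\le e}u(\theta)\,d\theta\,dp,\qquad F_t(e)=\exp\Big(-\int_{m_0}^e\frac{I_{q+t}(v)}{I_{\sigma^2}(v)}\,dv\Big).\tag{3}$$
The last integrand is bounded, since $\sigma^2$ is continuous and positive. Let $\mu_t$ be the probability measure with density proportional to $F_t(H)$ on $\{H\le h\}$. Let $\nu$ be the $\theta$-marginal of $\mu_0$, and set
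$$\bar m=\int m\,d\nu,\qquad \bar\rho=\lambda\bar m.$$
These quantities do not depend on the step sizes. If $J=1$ and $C$ is affine, then $q=0$, so that
$$\nu(d\theta)\ \propto\ \sqrt{(h-m(\theta))^+}\,d\theta,\tag{4}$$
whatever the distribution of the noise.

Let $B$ be the event that some busy period never ends.

**Theorem 1.** *Assume Q1 to Q4, and let $J$, $\theta_1$ and $x$ be arbitrary.*

*(a) Almost surely on the complement of $B$, $\theta_n\to\theta^*$.*

*(b) Let $\kappa<1$. Almost surely on $B$,*
$$\frac1n\sum_{k\le n}\delta_{\theta_k}\to\nu\ \text{ weakly},\qquad \frac{X_i}{i}\to\bar m-\frac1\lambda.$$
*If $\bar\rho<1$, then $P(B)=0$. If $\bar\rho>1$, then $P(B)>0$ for every $\gamma>0$, and $P(B)\to1$ as $x\to\infty$.*

*(c) If $\kappa=1$, then $P(B)=0$ for every $\gamma>0$, whatever the value of $\bar\rho$.*

*(d) Let $\kappa=1$ and $\bar\rho>1$. There is a constant $K_*$, independent of $\gamma$, with the following property. For each $\gamma\ge K_*$ there is a $c>0$ such that, for all large $n$,*
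$$P(\text{the first busy period has at least } n\text{ customers})\ge c\,n^{-K_*/\gamma},$$
$$\frac1n\sum_{k\le n}E(\theta_k-\theta^*)^2\ge c\,n^{-K_*/\gamma}.$$

Since $\nu$ has a density, part (b) excludes even convergence in probability when $\bar\rho>1$. It covers $1/2<\kappa<1$, the range used for iterate averaging [13], in which $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

## 3. The algorithm during a long busy period

Let $\mathcal G_i=\sigma(A_j,\xi_j:j\le i)$ and $\mathcal F_n=\mathcal G_{(n-1)J}$. The *saturated run* is obtained by replacing the indicator in (1) with 1. Its parameters and service times depend only on the $\xi_i$, and we regard none of its customers as opening a busy period. The lemmas of this section hold for both the true run and the saturated run.

Put
$$\varepsilon=\kappa/100,\qquad N_n=\gamma_n^{-1/2},\qquad p_n=(\gamma_n/J)^{1/2}D_{(n-1)J},$$
and write $z_n=(\theta_n,p_n)$ and $H_n=H(z_n)$. The letters $K$ and $c$ denote positive constants that may change from line to line. In this section they do not depend on $\gamma$, although the meaning of "large $n$" may.

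### 3.1. A bound on the accumulator

Let $\Omega_n\in\mathcal F_n$ be the event that, for all $1\le j\le l\le(n-1)J$,
$$G(\xi_j)\le n^\varepsilon,\qquad \Big|\sum_{i=j}^l(S_i-m(\vartheta_i))\Big|+\Big|\sum_{i=j}^l(g_i-m'(\vartheta_i))\Big|\le n^\varepsilon\sqrt{l-j+1}.\tag{5}$$

**Lemma 1.** *We have $P(\Omega_n^c)=O(n^{-2})$. For large $n$, on $\Omega_n$, $|D_i|\le KN_n$ for all $i\le(n-1)J$.*

PROOF. The summands in (5) are martingale differences with bounded moments of every order. The first claim follows from Burkholder's inequality, Markov's inequality with a high moment, and a union bound.

Write $N=N_n$ and suppose $D_i>N$. Let $j<i$ be the last index with $D_j\le N$. Since $|g_l|\le n^\varepsilon<N$, no customer in $(j,i]$ opens a busy period.

Each iteration $k$ contained in $(j,i]$ has $Y_k\ge N/2$. It therefore lowers $\theta$ by at least $1/(2N)$, or sets it to $a$. So all but $KN$ of the $L=i-j$ customers in $(j,i]$ are served at $\theta=a$. By (5),
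$$D_i\le KN-|m'(a)|L+n^\varepsilon\sqrt L\le KN+Kn^{2\varepsilon}\le KN.$$
The lower bound is symmetric. ∎

Consequently there is a fixed rectangle $Q=\Theta\times[-R,R]$ such that, for large $n$, on $\Omega_n$,
$$z_k,z_{k+1}\in Q,\qquad \gamma_k|Y_k|\le K/N_n\qquad(n/2\le k<n).\tag{6}$$
Almost surely, $\Omega_n$ holds for all large $n$.

### 3.2. One iteration

Extend $m$ quadratically to a strongly convex $C^2$ function on $\mathbb R$. Let $\tilde\theta_{k+1}=\theta_k-\gamma_kY_k$. By Q3, the energy removed by the projection satisfies
$$\ell_k:=m(\tilde\theta_{k+1})-m(\theta_{k+1})\ge c\,|\tilde\theta_{k+1}-\theta_{k+1}|.\tag{7}$$

*Test functions* $f(\theta,p)$ and $\varphi(e)$ are $C^3$ functions with compact support. Define
$$\dot f=m'\,\partial_pf-p\,\partial_\theta f,\qquad \beta=\tfrac12(\sigma^2-m'^2+Jp^2m'')-m'C',$$
$$L_t\varphi=\varphi'(H)\,(\beta-tp^2/2)+\varphi''(H)\,p^2\sigma^2/2.$$

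**Lemma 2.** *For test functions $f$ and $\varphi$, there are $\mathcal F_{k+1}$-measurable variables $\Delta_k^f$ and $\Delta_k^\varphi$ that have mean zero and variance at most $K(\gamma_k+\gamma_k^2)$ given $\mathcal F_k$, and that satisfy the following. On $\Omega_n$, if $n/2\le k<n$ and no customer of iteration $k$ opens a busy period, then*
$$f(z_{k+1})-f(z_k)=\sqrt{J\gamma_k}\,\dot f(z_k)+\Delta_k^f+O(\ell_k)+o(\sqrt{\gamma_k}),\tag{8}$$
$$\varphi(H_{k+1})-\varphi(H_k)=\gamma_kL_{t_k}\varphi(z_k)+\Delta_k^\varphi-\varphi'(\hat H_k)\ell_k+o(\gamma_k).\tag{9}$$
*Here $t_k=\kappa/(k\gamma_k)$ and $h\le\hat H_k\le1+\max_QH$. The error terms are uniform as $n\to\infty$.*

PROOF. Evaluate all functions at $z_k$. Put
$$U=\sum_{j=1}^Jg_{(k-1)J+j},\qquad V=\sum_{j=1}^J\frac{J-j+1}{J}\,g_{(k-1)J+j},\qquad W=\frac{U-Jm'}{\sqrt J}.$$
Given $\mathcal F_k$, the variable $W$ has mean zero and variance $\sigma^2$, and $V$ has mean $(J+1)m'/2$. When no busy period is opened,
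$$p_{k+1}=\sqrt{\gamma_{k+1}/\gamma_k}\,\big(p_k+\sqrt{\gamma_k/J}\,U\big),\qquad \tilde\theta_{k+1}=\theta_k-\sqrt{J\gamma_k}\,p_k-\gamma_k(V+C').$$
On $\Omega_n$, the variables $U$, $V$ and $W$ are $O(n^\varepsilon)$. Also $\gamma_{k+1}/\gamma_k=1-\kappa/k+O(k^{-2})$. Taylor's formula and (7) give (8), with $\Delta_k^f=\sqrt{\gamma_k}\,W\partial_pf$.

Expanding to second order, $\tilde H=H(\tilde\theta_{k+1},p_{k+1})$ satisfies
$$\tilde H-H_k=\sqrt{\gamma_k}\,p_kW+\gamma_k(b_k-t_kp_k^2/2)+o(\gamma_k),$$
where
$$b_k=\frac{U^2}{2J}-m'(V+C')+\frac J2p_k^2m''.$$
The conditional mean of $b_k$ is $\beta$. Expand $\varphi(\tilde H)-\varphi(H_k)$ to second order; the remainder is $O(\gamma_k^{3/2}n^{3\varepsilon})=o(\gamma_k)$. The centered part is
$$\Delta_k^\varphi=\varphi'(H_k)\big[\sqrt{\gamma_k}\,p_kW+\gamma_k(b_k-\beta)\big]+\tfrac12\gamma_k\varphi''(H_k)p_k^2(W^2-\sigma^2).$$
We use this definition on the whole sample space. Its variance bound holds because $\varphi$ has compact support.

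Finally, $\tilde H=H_{k+1}+\ell_k$, and $\ell_k>0$ implies $H_{k+1}\ge h$. The mean value theorem gives (9). ∎

From now on, $\varphi_0$ is a fixed test function with $\varphi_0(e)=e$ on $[m_0,1+\max_QH]$.

### 3.3. The limiting distribution

The flow $\dot\theta=-p$, $\dot p=m'(\theta)$ has the rest point $(\theta^\circ,0)$. Its other orbits are the closed curves $\{H=e\}$, $e>m_0$. Let $\tau(e)$ be the period, and let $\langle u\rangle_e$ be the time average of $u$ along the orbit.

**Lemma 3.** *Let $\mu$ be a finite measure on $Q$ such that*
$$\int\dot f\,d\mu=0\quad\text{for all test functions }f.\tag{10}$$
*Then $\mu$ is carried by $\{H\le h\}$, and $\int u\,d\mu=\int\langle u\rangle_H\,d\mu$ for continuous $u$. Suppose also that $\mu$ has mass one and that, for some $t\ge0$ and $K_0<\infty$,*
$$\Big|\int L_t\varphi\,d\mu\Big|\le K_0\sup_{e\ge h}|\varphi'(e)|\quad\text{for all test functions }\varphi.\tag{11}$$
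*Then $\mu=\mu_t$.*

PROOF. By approximation, (10) holds for all $C^1$ functions. Applying it to $f$ composed with the flow shows that $\mu$ is invariant. Averaging in time then gives the formula for $\int u\,d\mu$. An orbit with $e>h$ leaves $\Theta\times\mathbb R$, so it misses the support of $\mu$.

Let $\mu_H$ be the law of $H$ under $\mu$. Take $\psi\in C^1[m_0,h]$ with $\psi(h)=0$. There are test functions $\varphi_j$ with $\varphi_j'\to\psi$ in $C^1[m_0,h]$ and $\sup_{e\ge h}|\varphi_j'|\to0$. Thus (11) gives
$$\int\big[\psi(e)\langle2\beta-tp^2\rangle_e+\psi'(e)\langle p^2\sigma^2\rangle_e\big]\,\mu_H(de)=0.\tag{12}$$

For a $C^1$ function $u(\theta)$, the derivative of $pu$ along the flow is $m'u-p^2u'$. Hence $\langle m'u\rangle=\langle p^2u'\rangle$. Taking $u=m'$ and $u=C'$ yields
$$\langle2\beta-tp^2\rangle=\langle\sigma^2-(q+t)p^2\rangle.$$
The time element along an orbit is $|d\theta|/|p|$. So for continuous $u(\theta)$ and $e>m_0$, we have $\tau\langle p^2u\rangle=I_u$ and $\tau\langle u\rangle=I_u'$. By (3), equation (12) becomes
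$$\int_{(m_0,h]}\frac{(F_tI_{\sigma^2}\psi)'}{F_t\,\tau}\,d\mu_H+\psi(m_0)\,\sigma^2(\theta^\circ)\,\mu_H(\{m_0\})=0.\tag{13}$$

Let $v$ be continuous on $[m_0,h]$, zero near $m_0$, and of integral zero. Choose $\psi(e)=\int_{m_0}^ev\,\big/\,(F_tI_{\sigma^2})(e)$. Then (13) reads $\int v/(F_t\tau)\,d\mu_H=0$. It follows that $\mu_H$ is a multiple of $F_t\tau\,de$ on $(m_0,h]$. In particular it has no atom at $h$.

Now choose $\psi(e)=h-e$. The integral in (13) vanishes, because $F_tI_{\sigma^2}\psi$ is zero at both ends. So there is no atom at $m_0$ either. Since $\tau(e)\,de$ is the image of Lebesgue measure under $H$, we conclude that $\mu=\mu_t$. ∎

**Lemma 4.** *Let $u$ be continuous on $\Theta$, let $0<\delta<1$, and write $n'=\lceil(1+\delta)n\rceil$. There is a constant $K_1$, independent of $\gamma$, such that for all large $n$ with $n\gamma_n\ge K_1$ there is an event $\Psi_n\in\mathcal F_{n'}$ with the following two properties.*

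*(i) $P(\Psi_n^c\mid\mathcal F_n)\le K_1/(n\gamma_n)$.*

*(ii) On $\Psi_n\cap\Omega_{n'}$, if no busy period is opened in iterations $n,\dots,n'-1$, then*
$$\Big|\frac1{n'-n}\sum_{k=n}^{n'-1}u(\theta_k)-\int u\,d\nu\Big|<\delta.$$

*For the saturated run, $\Psi_n$ depends only on the $\xi_i$.*

PROOF. Let $K_0=1+\max_Q|\beta|$. The probability measures $\mu$ on $Q$ with $|\int u\,d\mu-\int u\,d\nu|\ge\delta$ form a weakly compact set. By Lemma 3, each of them violates (10), or (11) with $t=0$, by a positive amount for some test function. Violation by more than a given amount is an open condition.

Hence there are $\eta\in(0,1)$ and a finite family of test functions with this property: a probability measure that satisfies (10) and (11), with $t=0$, to within $\eta$ on the family has $|\int u\,d\mu-\int u\,d\nu|<\delta$. Add $\varphi_0$ to the family.

Let $\Psi_n$ be the event that, for each member of the family, the average over $n\le k<n'$ of $\Delta_k^\varphi/\gamma_k$, or of $\Delta_k^f/\sqrt{\gamma_k}$, is at most $\eta/2$ in absolute value. These averages have conditional variance at most $K/(n\gamma_n)$, which gives (i).

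For (ii), let $\hat\mu$ be the empirical measure of $z_n,\dots,z_{n'-1}$. Divide (9) by $\gamma_k$ and average. By summation by parts, the left side is at most $K/(n\gamma_n)$ in absolute value. The same bound holds for the contribution of $t_k$. Thus, for $K_1$ and $n$ large,
$$\Big|\int L_0\varphi\,d\hat\mu-\frac1{n'-n}\sum_k\varphi'(\hat H_k)\frac{\ell_k}{\gamma_k}\Big|\le\eta.$$
Taking $\varphi=\varphi_0$ shows that the average of $\ell_k/\gamma_k$ is at most $K_0$. So $\hat\mu$ satisfies (11) to within $\eta$.

Next divide (8) by $\sqrt{\gamma_k}$ and average. The left side is $O(1/(n\sqrt{\gamma_n}))$, and the projection term is $O(K_0\sqrt{\gamma_n})$. Both tend to zero. So $\hat\mu$ also satisfies (10) to within $\eta$. ∎

## 4. Examples and the threshold

### 4.1. Two M/G/1 queues

In both examples arrivals are Poisson, $\kappa<1$, and $Z,Z_1,Z_2$ are independent exponential variables of mean one.

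*A machine setting.* Each customer has a type $\chi=\pm1$, chosen by a fair coin independently of $Z$. The service time is $(\theta-\chi)^2Z$, with $\Theta=[-1,1]$. Then $m=1+\theta^2$ and $\sigma^2=8+4\theta^2$. Take $\lambda<1$, $C(\theta)=C_1\theta$ and $J=1$.

By (4), $\nu$ has the semicircle density $(2/\pi)\sqrt{1-\theta^2}$, so $\bar m=5/4$. The algorithm converges almost surely for $\lambda<4/5$, although $\Theta$ contains unstable points as soon as $\lambda\ge1/2$. It fails with positive probability for $\lambda>4/5$. On the failure event, the averaged iterates tend to 0 for every $C_1$. But $w$ is even and differentiable at 0, so $\theta^*\ne0$ when $C_1\neq0$. Averaged PA then converges to a wrong value, as finite differences do in Lemma 1 of [10].

Larger fixed batches make matters worse. Here $\log F_0$ is $J-1$ times a strictly increasing function, and $\langle m\rangle_e=(1+e)/2$. Hence $\bar m$ increases to $3/2$ as $J\to\infty$, and the critical arrival rate decreases from $4/5$ to $2/3$.

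*Sharing capacity between two tasks.* Let the service time be $Z_1/\theta+Z_2/(1-\theta)$, with $\Theta=[a,1-a]$, $C=0$, $J=1$ and $\lambda<1/4$. Then $m=1/(\theta(1-\theta))$ and $\theta^*=1/2$.

The density of $\nu$ is proportional to $\sqrt{(1-m(\theta)/m(a))^+}$, which increases to 1 on $(0,1)$ as $a\downarrow0$. Since $\int_0^1m=\infty$, we get $\bar m\to\infty$. So, however light the optimal load $4\lambda$ is, a wide enough search interval makes the algorithm fail with positive probability.

### 4.2. Proofs concerning endless busy periods

PROOF OF THEOREM 1(b). Fix $u$ and $\delta$, take $n_0$ large, and let $n_{j+1}=\lceil(1+\delta)n_j\rceil$. Since $\kappa<1$, we have $\sum_j1/(n_j\gamma_{n_j})<\infty$. So almost surely $\Psi_{n_j}\cap\Omega_{n_{j+1}}$ holds for all large $j$. On $B$, Lemma 4 gives
$$\limsup_n\Big|\frac1n\sum_{k\le n}u(\theta_k)-\int u\,d\nu\Big|\le\delta+2\delta\max|u|.$$
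Let $\delta\downarrow0$ along a sequence, and let $u$ range over a countable dense set. This proves the weak convergence.

By (5), it follows that $i^{-1}\sum_{l\le i}S_l\to\bar m$ on $B$. Therefore $X_i/i\to\bar m-1/\lambda$ on $B$. Since $X_i\ge0$, this forces $P(B)=0$ when $\bar\rho<1$.

Now let $\bar\rho>1$, and let $S_l$ denote the service times of the saturated run. The same argument gives $i^{-1}\sum_{l\le i}S_l\to\bar m$ almost surely. By induction, the true run agrees with the saturated run for as long as
$$A_1+\dots+A_i<x+S_1+\dots+S_i.\tag{14}$$
The infimum of $\sum_{l\le i}(S_l-A_l)$ is almost surely finite and does not depend on $x$. So $P(B)\to1$ as $x\to\infty$.

For a given $x\ge0$, fix $m_2\in(1/\lambda,\bar m)$. Note that $P(S_1>0)>0$. Otherwise $m(\theta_1)=0$, so $\theta_1=\theta^\circ$ would almost surely be an interior minimizer of $s(\cdot,\xi_1)$, contradicting $\sigma^2(\theta^\circ)>0$. Hence, for some $s_0>0$ and $K_2<\infty$, with positive probability
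$$S_1+\dots+S_i\ge\max\{s_0,\ m_2i-K_2\}\tag{15}$$
holds for all $i$. Let $\mathcal A$ be the event that $A_1+\dots+A_i$ is strictly below the right side of (15) for all $i$. It is independent of the saturated run.

We check that $P(\mathcal A)>0$. Choose $v$ with $P(\sup_{l\ge0}(A_1+\dots+A_l-m_2l)<v)>0$, and then $i_0$ with $m_2i_0-K_2>s_0+v$. The event $\mathcal A$ occurs if $A_1+\dots+A_{i_0}<s_0$ and the same supremum, computed from the interarrival times after $i_0$, is below $v$. These two events are independent, and the first has positive probability by Q1.

Together, $\mathcal A$ and (15) imply (14) for all $i$. So $P(B)>0$. ∎

PROOF OF THEOREM 1(c). Work on $B$, outside a null set. Put $u_k=k^{-1}\sum_{l\le k}m(\theta_l)$. On $B$, the sums $\sum_{l\le i}(S_l-A_l)$ are bounded below, so
$$\liminf u_k\ge1/\lambda.\tag{16}$$
For a constant $T\ge0$, define the $\mathcal F_k$-measurable weights $y_k=\exp(-Tu_k)$. They are bounded above and away from zero, and
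$$y_k-y_{k-1}=(T/\gamma)\,\gamma_ky_k\,(u_k-m(\theta_k))+O(k^{-2}).$$

Here $t_k=t:=1/\gamma$. Multiply (9) by $y_k$ and sum by parts, starting from an index beyond which (9) always holds. The martingale term is $o(\log n)$ almost surely, because its increments have conditional variance $O(1/k)$. We obtain
$$\sum_{k\le n}\gamma_ky_k\Big[L_t\varphi(z_k)+\frac T\gamma(u_k-m(\theta_k))\varphi(H_k)\Big]=\sum_{k\le n}y_k\varphi'(\hat H_k)\ell_k+o(\log n).\tag{17}$$
Taking $T=0$ and $\varphi=\varphi_0$ gives $\sum_{k\le n}\ell_k=O(\log n)$.

Next multiply (8) by $y_k\sqrt{\gamma_k}$ and sum. These multipliers have bounded total variation, the martingale term converges, and $\sum_{k\le n}\sqrt{\gamma_k}\,\ell_k=o(\log n)$. Hence
$$\sum_{k\le n}\gamma_ky_k\dot f(z_k)=o(\log n).$$

These relations hold simultaneously for a countable dense set of test functions. So every limit point $\mu^{(T)}$ of the measures $\sum_{k\le n}\gamma_ky_k\delta_{z_k}/\sum_{k\le n}\gamma_k$ satisfies (10). For $T=0$, it also satisfies (11), by (17). Therefore $\mu^{(0)}=\mu_t$. Since the weights are bounded below, $\mu^{(T)}$ dominates a positive multiple of $\mu_t$.

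Fix $e_1$ with $m_0<e_1<\min\{h,1/\lambda\}$. Take a test function equal to $\varphi(e)=((e_1-e)^+)^4$ on $[m_0,\infty)$. For $e<e_1$,
$$\langle L_t\varphi\rangle_e=6(e_1-e)^2\langle p^2\sigma^2\rangle_e-4(e_1-e)^3\langle\beta-tp^2/2\rangle_e.$$
This is positive near $e_1$, and away from $e_1$ the function $\varphi$ is bounded below. So $\langle L_t\varphi\rangle_e\ge-K_3\varphi(e)$ for all $e$, with a deterministic constant $K_3$.

Let $\eta=(1/\lambda-e_1)/2$, and choose $T$ with $T\eta/\gamma>K_3$. By (16), for large $k$ we have $u_k-m(\theta_k)\ge\eta$ whenever $\varphi(H_k)>0$. Also $\varphi'(\hat H_k)=0$, since $\hat H_k\ge h$. Passing to the limit in (17) and using Lemma 3,
$$0\ge\int\Big[L_t\varphi+\frac{T\eta}\gamma\varphi(H)\Big]d\mu^{(T)}\ge\Big(\frac{T\eta}\gamma-K_3\Big)\int\varphi(H)\,d\mu^{(T)}>0.$$
This contradiction shows that $P(B)=0$. ∎

PROOF OF THEOREM 1(d). Choose $\delta$ so small that $m_1:=(\bar m-\delta)/(1+2\delta)>1/\lambda$, and fix $m_2\in(1/\lambda,m_1)$. Apply Lemma 4 to the saturated run with $u=m$. Here $n\gamma_n=\gamma$. Take $\gamma$ so large that $\omega:=1-K_1/\gamma$ satisfies $\omega\ge1/2$ and $\omega(1+\delta)^2>1$.

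Choose $s_0>0$ with $P(S_1\ge s_0)>0$. Define $n_j$ as in the proof of (b), with $n_0$ so large that $n_{j+1}\le(1+2\delta)n_j$. Put
$$\Gamma_j=\{S_1\ge s_0\}\cap\bigcap_{l<j}(\Psi_{n_l}\cap\Omega_{n_{l+1}})\in\mathcal F_{n_j}.$$
Lemmas 1 and 4 give $P(\Gamma_{j+1})\ge\omega P(\Gamma_j)-Kn_j^{-2}$. The series $\sum_j\omega^{-j-1}n_j^{-2}$ is $O(n_0^{-2})$. So, for $n_0$ large,
$$P(\Gamma_j)\ge\tfrac12P(\Gamma_0)\,\omega^j\quad\text{for all }j.$$

On $\Gamma_j$, summing over completed windows gives
$$\sum_{k<n}m(\theta_k)\ge m_1n-\bar mn_0\qquad(n\le n_j).\tag{18}$$
For each $i\le(n_j-1)J$, apply (5) at the first $n_l$, $l\ge1$, with $i\le(n_l-1)J$. This shows that the first $i$ service times sum to at least $m_1i-O(i^{1/2+\varepsilon})$. Thus (15) holds for all $i\le(n_j-1)J$, with $K_2$ independent of $j$.

Let $\mathcal A$ be the corresponding event from the proof of (b). On $\Gamma_j\cap\mathcal A$, the true run agrees with the saturated run up to $\theta_{n_j}$, and its first busy period has not ended.

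Given a large $n$, choose $j$ with $n_{j-1}\le n<n_j$. Then $j\le1+\log n/\log(1+\delta)$ and $\omega\ge\exp(-2K_1/\gamma)$. By independence,
$$P(\Gamma_j\cap\mathcal A)\ge c\,n^{-K_*/\gamma}$$
for any $K_*\ge2K_1/\log(1+\delta)$. Take $K_*$ large enough that $\gamma\ge K_*$ also implies the conditions on $\omega$. This proves the first bound.

On the same event, (18) shows that the average of $m(\theta_k)-m(\theta^*)$ over $k\le n$ is at least $1/\lambda-m(\theta^*)>0$. Since $m$ is Lipschitz on $\Theta$, the Cauchy–Schwarz inequality gives the second bound. ∎

## 5. Conclusion

For the convex queues considered here and for $\kappa<1$, the uniform stability condition $\lambda\max m<1$ can be weakened to $\lambda\int m\,d\nu<1$. Convergence fails with positive probability once this averaged load exceeds one. The step sizes $\gamma/n$ restore almost sure convergence above the threshold, but for large $\gamma$ they do not restore the usual mean square rate.

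The theorem leaves some cases open. It does not decide the critical case $\bar\rho=1$ when $\kappa<1$. It does not estimate the failure probability from an empty start, which may be small. It also requires the load to rise on both sides of an interior minimum, so it does not apply to a monotone parameter such as the mean service time in [10]. With several parameters, the energy alone need not determine the averaged motion, and a different analysis would be needed.

## A. Appendix: convergence when all busy periods end

PROOF OF THEOREM 1(a). Work on the complement of $B$, outside a null set. For customer $i$ in iteration $n$, write $N=N_n$ and $r=r_i=\lceil i^{3\varepsilon}\rceil$. Note that $N$ is of order $i^{50\varepsilon}$.

We use two facts about customers with index $(1+o(1))i$. By (6), $\vartheta$ changes by $O(1/N)$ from one customer to the next. By (5), centered sums over $L$ consecutive customers are $O(i^\varepsilon\sqrt L)$, which is $o(L)$ when $L\ge r$. The proof of Lemma 1 gives the same bound for sums of $A_l-1/\lambda$.

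*Step 1. If $i$ opens a busy period, then $m(\vartheta_i)\le1/\lambda+o(1)$.* Indeed,
$$0\ge X_{i-1}-A_{i-1}\ge\sum_{l=i-r}^{i-1}(S_l-A_l)=r\,\big(m(\vartheta_i)-1/\lambda+o(1)\big).$$

*Step 2. That busy period has $o(N)$ customers.* Otherwise, for some $\eta>0$, there is a sequence of busy periods with more than $\eta N+1$ customers along which $\vartheta_i$ has a limit $y$. By Step 1, $m(y)\le1/\lambda$. We may decrease $\eta$ at will. Since the server stays busy,
$$\sum_{0\le l<\eta N}\big(m(\vartheta_{i+l})-1/\lambda\big)\ge-o(N).\tag{19}$$
In this range, $|\vartheta_{i+l}-y|\le K\eta+o(1)$. If $m(y)<1/\lambda$, this contradicts (19) for small $\eta$.

If $m(y)=1/\lambda$, then $y\ne\theta^\circ$, and by symmetry we may assume $y>\theta^\circ$. For small $\eta$, the parameter stays in an interval on which $m'\ge c>0$. So $D_{i+l}\ge cl-o(N)$. The projection can act only at $b$, where it lowers $\theta$. Summing (2) gives
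$$\vartheta_{i+l}\le y-c\,(l/N)^2+o(1).$$
The left side of (19) is then at most $-cN$, again a contradiction.

Now let $i$ be any late customer, and suppose it is the $L$-th customer of its busy period. Steps 1 and 2 show that $L=o(N)$, that $\vartheta$ varies by $o(1)$ over those $L$ customers, and that $m(\vartheta_i)\le1/\lambda+o(1)$. Moreover $D_i=o(N)$, so
$$\gamma_nY_n^2\to0.\tag{20}$$

*Step 3. A convexity inequality.* Put $\hat\theta_i=\vartheta_{i-r+1}$, and define
$$X_i^{(r)}(\theta)=\max_{i-r<j\le i}\Big[\sum_{l=j}^is(\theta,\xi_l)-\sum_{l=j}^{i-1}A_l\Big],\qquad \Xi_i=X_i^{(r)}(\hat\theta_i)-X_i^{(r)}(\theta^*).$$
We claim that
$$(\vartheta_i-\theta^*)D_i\ge\Xi_i-o(1).\tag{21}$$
Since $i^\varepsilon r^2/N\to0$, we have $X_i\ge X_i^{(r)}(\hat\theta_i)-o(1)$. It therefore suffices to prove
$$(\vartheta_i-\theta^*)D_i\ge X_i-X_i^{(r)}(\theta^*)-o(1).$$

If $L\le r$, sum the inequalities $s(\theta^*,\xi_l)\ge S_l+g_l(\theta^*-\vartheta_l)$ over the $L$ customers, and subtract their interarrival times. Replacing $\vartheta_l$ by $\vartheta_i$ costs $O(i^\varepsilon r^2/N)$, and the inequality follows.

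If $L>r$, then $0\le X_i=L\,(m(\vartheta_i)-1/\lambda+o(1))$. Hence $m(\vartheta_i)=1/\lambda+o(1)$ and $X_i=o(L)$. Also $D_i=L\,(m'(\vartheta_i)+o(1))$. By convexity of $m$,
$$(\vartheta_i-\theta^*)D_i\ge L\,\big(1/\lambda-m(\theta^*)-o(1)\big)\ge X_i.$$
Since $X_i^{(r)}(\theta^*)\ge0$, this proves (21).

*Step 4. Descent.* Let
$$\zeta_i=\Xi_i-w_{r_i}(\hat\theta_i)+w_{r_i}(\theta^*).$$
This variable is $\mathcal G_i$-measurable and has mean zero given $\mathcal G_{i-r_i}$. Its $L^d$ norm is $O(r_i)$ for every $d<\infty$.

Consider the block of $M=\lceil n^{\kappa/4}\rceil$ iterations starting at $n$, and let $\bar r$ be the largest $r_i$ in it. Splitting its customers into residue classes modulo $\bar r$ gives $\bar r$ martingale difference sequences. By Burkholder's inequality, the sum of $\gamma_{\lceil i/J\rceil}\zeta_i$ over the block has $L^d$ norm
$$O(\gamma_n\bar r^2\sqrt M)=O(M\gamma_n\,n^{6\varepsilon-\kappa/8}).$$
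Since $6\varepsilon<\kappa/8$, the Borel–Cantelli lemma shows that this sum is $o(M\gamma_n)$ almost surely.

Fix $\delta>0$. The continuous functions $w_r+C$ increase to $\alpha$. By compactness, there is a $c_\delta>0$ such that, for large $r$,
$$w_r(\theta)+C(\theta)\ge\alpha(\theta^*)+c_\delta\ge w_r(\theta^*)+C(\theta^*)+c_\delta\quad\text{when }|\theta-\theta^*|\ge\delta/2.$$
From (2) and (20),
$$(\theta_{k+1}-\theta^*)^2\le(\theta_k-\theta^*)^2-2\gamma_k(\theta_k-\theta^*)Y_k+o(\gamma_k).$$
Within a block, all the $\theta_k$ and $\hat\theta_i$ equal $\theta_n+o(1)$. Sum the last inequality over the block, using (21) and $(\theta_k-\theta^*)C'(\theta_k)\ge C(\theta_k)-C(\theta^*)$. For large $n$ with $|\theta_n-\theta^*|\ge\delta$, this gives
$$(\theta_{n+M}-\theta^*)^2\le(\theta_n-\theta^*)^2-c_\delta\sum_{k=n}^{n+M-1}\gamma_k.$$

Since $\sum\gamma_k=\infty$, the starting points of successive blocks come within $\delta$ of $\theta^*$ infinitely often. Outside that neighborhood the distance decreases from block to block, and it changes by only $o(1)$ within a block. Hence $\limsup|\theta_n-\theta^*|\le\delta$. As $\delta$ is arbitrary, $\theta_n\to\theta^*$. ∎
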